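# Beyond the Root-Exponential Rate: Exact Asymptotics of Optimal Markovian Lifts of the Fractional Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Rough volatility models are made Markovian by replacing the fractional kernel with a sum of $n$ exponentials. Known quadrature rules converge root-exponentially, but they leave open the smallest error that $n$ modes can achieve. We determine this error in $L^p(0,T)$, up to a factor $1+o(1)$, for every $1\le p<\infty$ and every Hurst index $H<1/2$ with $\beta=H-1/2+1/p>0$. It equals an explicit constant times $n^{(1/p-H)/2}e^{-\pi\sqrt{2\beta n}}$. An explicit rule with positive weights attains it by water-filling the modes across logarithmic time scales. We also prove that signed weights never help and that, in $L^2$, complex rates never help. This gives the exact asymptotic mean-square error of the best $n$-dimensional linear diffusion approximation to Riemann–Liouville fractional Brownian motion.

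## 1 Introduction

For $|H|<1/2$, the fractional kernel is a continuous superposition of decaying modes. A *Markovian lift* keeps finitely many:

$$K_H(x)=\frac{x^{H-1/2}}{\Gamma(H+\frac12)}=\frac{\cos\pi H}{\pi}\int_0^\infty e^{-xt}\,t^{-H-1/2}\,dt\;\approx\;\sum_{j=1}^n w_je^{-t_jx}.\tag{1}$$

This substitution turns a stochastic Volterra equation into an $n$-dimensional diffusion. For Lipschitz coefficients, the strong error is controlled by the $L^2(0,T)$ error in (1) (Alfonsi and Kebaier, 2024). In the rough Heston model, the weak error is controlled by the $L^1(0,T)$ error (Bayer and Breneis, 2023b). The basic question is how small these errors can be for a given $n$.

On the constructive side, lifts go back to Carmona, Coutin and Montseny (2000). Abi Jaber and El Euch (2019) and Alfonsi and Kebaier (2024) proved polynomial rates. Bayer and Breneis (2023a,b) obtained root-exponential rates from composite Gaussian rules (Table 1). All of these are upper bounds for particular rules.

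On the side of optimality, the model result is Stahl's (2003) asymptotic formula for uniform rational approximation of powers, which sharpens Newman (1964). Trefethen, Nakatsukasa and Weideman (2021) explain why the density of optimal poles tapers linearly. Uniform approximation by exponential sums was studied by Kammler (1976) and Braess and Hackbusch (2005). The closest recent work is *Sharp Gaussian Approximation on the Line* (2026). It finds the optimal leading term count for weighted uniform errors and settles the Braess–Hackbusch rate conjecture for powers on $[1,\infty)$. An asymptotic formula for the error in (1) requires more: the term count must be known to within $o(\sqrt n)$, the horizon $T$ contributes at order $\sqrt n$, and equioscillation does not certify optimality in $L^p$.

Our approach starts from two ideas that Zhao and Ren (2026) apply to neural scaling laws. First, they write a sum over spectral modes as a contour integral. For an exponential filter the Mellin kernel is a Gamma function with no competing poles, so the sum reproduces the spectral power laws up to a contour remainder. Second, they divide a budget among heterogeneous components by water-filling. We treat the spectrum as the design variable, evaluate the contour remainder exactly to leading order, and water-fill the budget of modes against it.

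**Table 1.** Earlier bounds for (1) and the results of this paper. Earlier bounds are shown up to powers of $n$.

| Norm and prior work | Earlier upper bound | Optimal error, with explicit $C$ | Competitors |
|---|---|---|---|
| $L^2$ (Bayer and Breneis, 2023a) | $e^{-c\sqrt{Hn}}$, $c<1.07$ | $\sim Cn^{1/4-H/2}e^{-\pi\sqrt{2Hn}}$ | complex sums |
| $L^1$ (Bayer and Breneis, 2023b) | $e^{-c\sqrt{(H+1/2)n}}$, $c\approx2.38$ | $\sim Cn^{(1-H)/2}e^{-\pi\sqrt{(2H+1)n}}$ | real sums |
| $L^p$, $1\le p<\infty$ | | $\sim Cn^{(1/p-H)/2}e^{-\pi\sqrt{2\beta n}}$ | real sums |

We make three contributions.

1. *Reduction to positive lifts (Section 3).* For completely monotone kernels and every $n$, positive sums are optimal among real sums in $L^p$, and among complex sums in $L^2$ (Theorem 3).
2. *The exact error law (Section 4).* We construct an explicit lift and prove a matching lower bound, including the constant (Theorem 4).
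3. *Fractional processes (Section 5).* We obtain the optimal strong error for fractional Brownian motion and the optimal $L^1$ kernel error, including the range $H\le0$ (Corollary 8).

Section 2 fixes notation, Section 6 discusses the scope of the results, and Appendices A–C contain the complete proofs.

## 2 Problem Setup and Preliminaries

### 2.1 Approximation Classes and Scales

Fix $1\le p<\infty$ and $0<\alpha<1/p$. Put $\gamma=1/p$, $\beta=\gamma-\alpha$, and

$$f(x)=x^{-\alpha}=\int_0^\infty e^{-xt}\,d\mu(t),\qquad d\mu(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\,dt .$$

Let $E_n^+$, $E_n^{\mathbb R}$ and $E_n^{\mathbb C}$ be the infima of $\|f-s\|_{L^p(0,1)}$ over sums $s(x)=\sum w_je^{-t_jx}$ with at most $n$ terms whose weights and rates are positive, real and complex, respectively. The main scales are

$$\Omega=\sqrt{8\beta n},\qquad \kappa=\frac{2\beta}{\pi},\qquad \ell=\frac\Omega\kappa,\qquad \lambda_0(r)=\Omega-\kappa r,$$

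so that $\int_0^\ell\lambda_0=2\pi n$ and $\pi\Omega/2=\pi\sqrt{2\beta n}$. Define also

$$A=\frac{2\sqrt{2\pi}}{\Gamma(\alpha)},\qquad m_p=\frac1\pi\int_0^\pi|\cos\theta|^p\,d\theta,\qquad \varepsilon_n=A\,2^\beta\Big(\frac\Omega e\Big)^{\alpha-1/2}e^{-\pi\Omega/2}.$$

The proofs use the auxiliary scales

$$Q=\Omega^{1/4},\qquad L=\log^2\Omega,\qquad \eta=\Omega^{-1/10},\qquad \ell_1=\frac{\Omega-Q}{\kappa},\qquad \tau=e^{-\pi\Omega/2-L}.$$

Note that $\Omega^k\tau=o(\varepsilon_n)$ for every fixed $k$. Asymptotic statements refer to $n\to\infty$ with $\alpha,p$ fixed, and are uniform in all other variables.

The finite horizon is encoded by the map

$$t(\xi)=\Omega\Big(\cosh\xi-\frac1{\cosh\xi}\Big),\qquad \xi\in\Sigma=\{\operatorname{Re}\xi>0,\ 0<\operatorname{Im}\xi<\pi/2\}.\tag{2}$$

Since $\cosh$ maps $\Sigma$ onto the first quadrant, (2) maps $\Sigma$ conformally onto the upper half-plane slit along $[2i\Omega,i\infty)$. For large $\operatorname{Re}\xi$ we have $\xi=\log(2t/\Omega)+O(\Omega^2/|t|^2)$.

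### 2.2 Analytic Phases and the Localized Mellin Kernel

The first lemma converts a density of modes into an analytic phase.

**Lemma 1 (Analytic Phase).** *Let $g:\mathbb R\to\mathbb R$ be even, with Lipschitz constant $O(1)$. Define $\Theta_g$ by $\Theta_g(0)=0$ and $\Theta_g'(z)=(2\pi)^{-1/2}\int g(u)e^{-(z-u)^2/2}du$. Then $\Theta_g$ is entire, odd and real on $\mathbb R$. For real $r$ and $|b|\le3$,*

$$\Theta_g'(r+ib)=g(r)+O(1),\qquad \Theta_g(r)=\int_0^rg+O(1),\qquad \operatorname{Im}\Theta_g(r+ib)=b\,(g(r)+O(1)).$$

*The last $O(1)$ is $o(1)$ if $g$ is $C^2$ on $[r-L,r+L]$ with $g''=o(1)$ there.*

The second lemma is a local form of Stirling's formula for $\Gamma(i\lambda)$, the Mellin kernel of the exponential. Put $a=\eta/16$. Let $\mathcal K$ run horizontally from $-\infty+ia$ to $-a+ia$, straight to $a-ia$, and horizontally to $+\infty-ia$. Its two horizontal parts are its *tails*. The left tail may be shortened.

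**Lemma 2 (Localized Mellin Kernel).** *Let $\lambda\ge Q/2$. Suppose $\Psi$ is analytic with $|\Psi|\le M$ on $|w|\le\eta/4$, and that the integral of $|\Psi(w)|\exp(-e^{\operatorname{Re}w})$ over the tails is at most $M'$. Then*

$$\int_{\mathcal K}e^{i\lambda(w-e^w)}\Psi(w)\,dw=\sqrt{\frac{2\pi}\lambda}\,e^{-i(\lambda+\pi/4)}\big(\Psi(0)+o(M)\big)+O\big(M'e^{-c\Omega^{1/20}}\big).$$

## 3 Reduction to Positive Lifts

Signed weights and oscillating modes enlarge the class of approximants. The next result limits what they can gain, for every $n$.

**Theorem 3 (Optimality of Positive Lifts).** *In this theorem, let $f\in L^p(0,1)$ be the Laplace transform of any positive measure $\mu$ on $(0,\infty)$ with infinite support. Then*

$$E_n^{\mathbb R}=E_n^+,\qquad \frac{E_n^+}{1+2\pi n}\le E_n^{\mathbb C}\le E_n^+ .$$

*If $p=2$, then $E_n^{\mathbb C}=E_n^+$.*

*Proof sketch.* Double each real rate and approximate $f$ from the resulting $2n$-dimensional space. The residual dominates the error of a positive Gaussian rule pointwise. For complex rates, start from their moduli and move the zeros of the dual certificate by a multiplier whose modulus is at most one on the imaginary axis. See Appendix B.

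Positivity of best real approximants is a classical theme (Kammler, 1976, 1979; Braess, 1986). Replacing rates by their moduli follows the idea of Beurling's projection theorem. Certificates whose transforms are nonnegative and vanish at the fitted rates are also used in *Sharp Gaussian Approximation on the Line* (2026).

## 4 Spectral Water-Filling and the Exact Error Law

### 4.1 The Error Law

**Theorem 4 (Exact Asymptotics of the Optimal Lift).** *For $1\le p<\infty$, $0<\alpha<1/p$ and $\beta=1/p-\alpha$, we have $E_n^+=E_n^{\mathbb R}\sim(m_p\ell)^{1/p}\varepsilon_n$. Explicitly,*

$$E_n^+\sim\frac{2^{\beta+1}\sqrt{2\pi}}{\Gamma(\alpha)}\left(\frac{\sqrt{8\beta n}}e\right)^{\alpha-1/2}\left(\pi m_p\sqrt{\frac{2n}\beta}\right)^{1/p}e^{-\pi\sqrt{2\beta n}}.\tag{3}$$

*For $p=2$, the same formula holds for $E_n^{\mathbb C}$.*

The theorem follows from Theorem 3 and Propositions 5 and 7 below.

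**Remark (Water-Filling Interpretation).** The following heuristic explains (3) and is not used in the proofs. A geometric grid with $\lambda/2\pi$ rates per unit of $\log t$ leaves an oscillating remainder of amplitude

$$2x^{-\alpha}\frac{|\Gamma(\alpha+i\lambda)|}{\Gamma(\alpha)}\approx Ax^{-\alpha}\lambda^{\alpha-1/2}e^{-\pi\lambda/2}.$$

Water-filling makes each active unit of $\log x$ contribute equally to the $L^p$ error. The density then falls almost linearly over $\ell$ units, and $\varepsilon_n$ is the water level. The horizon acts like an extension of the active range by $\log2$, which produces the factor $2^\beta$.

### 4.2 An Explicit Asymptotically Optimal Lift

For $0\le r\le\ell_1$, put

$$g_0(r)=\lambda_0(r)+\frac2\pi\Big[\big(\gamma-\tfrac12\big)\log\frac{\lambda_0(r)}\Omega+\alpha-\tfrac12\Big]-\frac1Q,$$

and define

$$g(r)=g_0(\min\{|r|,\ell_1\})+(L-|r|)_+,\qquad \Theta(\xi)=(\Omega+1)\tanh\xi+\Theta_g(\xi).$$

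Let $\nu=\alpha-1$, and let $j_k$ be the positive zeros of the Bessel function $J_\nu$. Define $\xi_k>0$, the rates and the weights by

$$\Theta(\xi_k)=2j_k,\qquad t_k=t(\xi_k),\qquad w_k=\frac{4\,t_k^{\nu}\,t'(\xi_k)}{\Gamma(\alpha)\,j_kJ_\nu'(j_k)^2\,\Theta'(\xi_k)}>0.\tag{4}$$

This is a change of variables in the Bessel-zero quadrature of Frappier and Olivier (1993) and Ogata (2005).

**Proposition 5 (Attainability).** *For large $n$, the sum $s(x)=\sum_{\xi_k\le\ell+L}w_ke^{-t_kx}$ has at most $n$ terms and satisfies $\|f-s\|_p\le(1+o(1))(m_p\ell)^{1/p}\varepsilon_n$.*

*Proof sketch.* The residue theorem writes the error as a contour integral. Lemma 2 shows that $x^{1/p}(f-s)$ is a rapidly oscillating cosine of amplitude $\varepsilon_n$ over about $\ell$ units of $\log x$. See Appendix C.1.

### 4.3 The Mode Budget and the Converse

For a positive sum $s$ with at most $n$ terms, define the resolvent error and its normalization by

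$$G(t)=\int\frac{d\mu(u)}{u-t}-\sum_j\frac{w_j}{t_j-t},\qquad D(t)=\frac{\Gamma(\alpha)}{2\pi}|t|^{1-\alpha}|G(t)|.$$

**Lemma 6 (Mode Budget).** *For $0<\varphi<\pi$,*

$$\int_0^\infty\log\max\Big\{1,\ \frac1{D(ye^{i\varphi})}-1\Big\}\frac{dy}y\le2\pi n\varphi .$$

The proof uses a Möbius quotient of the kind employed by Newman and Stahl. The lemma is the budget constraint of the water-filling problem, and it holds for every placement of the rates.

**Proposition 7 (Converse).** $E_n^+\ge(1-o(1))(m_p\ell)^{1/p}\varepsilon_n$.

*Proof sketch.* We continue the error into the complex plane and isolate its highest local frequency. Lemma 2 converts its local $L^p$ size into a bound on $D$. Lemma 6 then bounds the geometric mean of these local sizes from below. See Appendix C.3.

## 5 Consequences for Fractional Processes

Let $B^H_t=\int_0^tK_H(t-u)\,dW_u$ be Riemann–Liouville fractional Brownian motion.

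**Corollary 8 (Optimal Strong and $L^1$ Errors).**

*(i) Let $0<H<1/2$. Over all real $n\times n$ matrices $\mathbf A$ and all $\mathbf b,\mathbf c\in\mathbb R^n$, with $dX=-\mathbf AX\,dt+\mathbf b\,dW$ and $X_0=0$,*

$$\inf\ \sup_{t\le T}\big(\mathbb E|B_t^H-\mathbf c^\top X_t|^2\big)^{1/2}\sim2\sqrt2\,\cos(\pi H)\,T^H\Big(\frac n{2H}\Big)^{1/4}\Big(\frac{e^2}{2Hn}\Big)^{H/2}e^{-\pi\sqrt{2Hn}}.$$

*(ii) Let $|H|<1/2$ and $\beta=H+1/2$. Over positive sums, or over real sums, with at most $n$ terms,*

$$\inf_s\|K_H-s\|_{L^1(0,T)}\sim8\cos(\pi H)\,T^\beta\sqrt{\frac{2n}{\pi\beta}}\Big(\frac{e^2}{2\beta n}\Big)^{H/2}e^{-\pi\sqrt{2\beta n}}.$$

*Proof.* By the Itô isometry, the supremum in (i) is the $L^2(0,T)$ distance from $K_H$ to $\mathbf c^\top e^{-x\mathbf A}\mathbf b$. These kernels include all positive sums. They are limits of complex sums, because diagonalizable matrices are dense. Now apply Theorem 4 with $\alpha=1/2-H$. Passing from $f$ on $(0,1)$ to $K_H$ on $(0,T)$ multiplies the error by $T^\beta/\Gamma(1-\alpha)$. Finally, $m_2=1/2$, $m_1=2/\pi$ and $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\cos\pi H$. ∎

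## 6 Discussion

The optimal constant in the exponent is $\pi\sqrt2\approx4.44$. Accuracy $\delta$ therefore requires asymptotically $\log^2(1/\delta)/(2\pi^2\beta)$ modes. This is smaller than the counts guaranteed in Table 1 by a factor of about $3.5$ in $L^1$ and more than $17$ in $L^2$. No numerical optimization of real rates and weights can improve on the error of (4) by a fixed factor as $n\to\infty$.

The results have three limits. For $p\ne2$, the optimum over complex sums is determined only within a factor $O(n)$. Formula (3) is asymptotic, and we make no claim about the quality of (4) for small $n$. Finally, the lower bounds concern the kernel and the Gaussian process, so the price of a particular option may converge faster.

## Appendix A. Proofs for Section 2: Problem Setup and Preliminaries

### A.1 Proof of Lemma 1 (Analytic Phase)

For $|b|\le3$, the Gaussian centered at $r+ib$ has integral one and reproduces affine functions. Its modulus is at most $e^{9/2}$ times the Gaussian centered at $r$. The Lipschitz bound gives the first estimate, and vertical integration gives the third.

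For the second estimate, average the identity

$$\int_0^r\big(g(v+u)-g(v)\big)\,dv=u\,(g(r)-g(0))+O(u^2)$$

over a standard normal $u$. Under the last hypothesis, Taylor's formula gives $\Theta_g'(r+ib)=g(r)+ibg'(r)+o(1)$, whose real part is $g(r)+o(1)$. ∎

### A.2 Proof of Lemma 2 (Localized Mellin Kernel)

On the middle segment write $w=ue^{-i\pi/4}$. Then

$$i\lambda(w-e^w)=-i\lambda-\lambda u^2/2+O(\lambda|u|^3),\qquad \Psi(w)=\Psi(0)+O(M|u|/\eta).$$

Gaussian integration gives the main term, with error $O(M/(\eta\sqrt\lambda))=o(M)$ inside the parentheses.

Put $\rho=\operatorname{Re}w$. On the left tail, the exponent has real part $-\lambda a+\lambda e^\rho\sin a\le-\lambda a^2/2$. On the right tail, its real part is

$$\lambda a-\lambda e^\rho\sin a\le-\tfrac12\lambda a(e^\rho-1)\le-\tfrac14\lambda a^2-(e^\rho-1).$$

Since $\lambda a^2\ge c\Omega^{1/20}$, the lemma follows. ∎

## Appendix B. Proofs for Section 3: Reduction to Positive Lifts

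We use three classical facts. For the first two, see Karlin and Studden (1966).

* *Descartes' rule.* A nonzero real exponential polynomial with real exponents and total order $m$ has at most $m-1$ real zeros. The Laplace transform of a nonzero compactly supported function with $m$ sign changes has at most $m$ real zeros. Zeros are counted with multiplicity.
* *Gaussian quadrature.* For a $2n$-dimensional Chebyshev system on $[0,1]$ and a finite positive measure with infinite support, there is an exact rule with $n$ interior nodes and positive weights.
* *Hardy's inequality.* If $m$ is rational, $m(\infty)=1$, and all its poles lie on one side of the imaginary axis, then $m(iy)-1$ is the Fourier transform of a function with $L^1$ norm at most $\frac12\int|m'(iy)|\,dy$.

### B.1 Proof of Theorem 3 (Optimality of Positive Lifts)

Fix distinct real numbers $r_1,\dots,r_n$. Let $V$ be the span of the functions $e^{-r_jx}$ and $xe^{-r_jx}$. Let $h=f-v$, where $v$ is a best $L^p(0,1)$ approximation to $f$ from $V$.

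**Step 1: The residual has exactly $2n$ zeros.** Suppose $h$ vanishes at $0<x_1<\dots<x_{2n}$, and let $x>0$ be another point. By Descartes' rule there is a unique function

$$U_x(t)=e^{-xt}-\sum_ic_ie^{-x_it}$$

with double zeros at all $r_j$. It has no further real zeros, so it has constant sign. The functional $u\mapsto u(x)-\sum_ic_iu(x_i)$ annihilates $V$. Hence

$$h(x)=\int U_x\,d\mu\ne0.\tag{5}$$

Thus $h$ has at most $2n$ positive zeros.

In particular $h\ne0$ almost everywhere, so optimality implies that $\sigma=|h|^{p-1}\operatorname{sgn}h$ annihilates $V$. This includes the case $p=1$. Since $V$ is a Chebyshev space of dimension $2n$, $\sigma$ changes sign at least $2n$ times in $(0,1)$. So $h$ has exactly $2n$ zeros $x_i$, and all are sign changes.

**Step 2: Comparison with a positive rule.** Put $z=e^{-t}$. Apply Gaussian quadrature to the functions $z^{x_i-x_1}$ and the finite measure $e^{-x_1t}d\mu$. This gives a positive sum $s^*=\sum_{j\le n}w_j^*e^{-t_j^*x}$ that interpolates $f$ at the $x_i$. The functional from Step 1 gives

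$$(f-s^*)(x)=\int U_x\,d\mu-\sum_jw_j^*U_x(t_j^*).\tag{6}$$

Formula (5) also applies to $f-s^*$, with the nodes $t_j^*$ in place of the $r_j$. The sign of $U_x$ does not depend on the nodes, by continuity on the connected set of ordered $n$-tuples. Hence $(f-s^*)(x)$ and both terms on the right of (6) have the same sign. It follows that $|f-s^*|\le|h|$, and so

$$E_n^+\le\|h\|_p.\tag{7}$$

Every real sum lies in some space $V$. This proves $E_n^{\mathbb R}=E_n^+$.

**Step 3: Complex rates.** Let $s$ have complex rates $t_1,\dots,t_n$. By continuity we may assume that the moduli $r_j=|t_j|$ are distinct and positive. Construct $h$ and $\sigma$ from these $r_j$, and put $\widehat\sigma(t)=\int_0^1\sigma(x)e^{-xt}dx$.

This transform has double zeros at the $r_j$, which exhaust its real zeros by Descartes' rule. Moreover, $\int\widehat\sigma\,d\mu=\int_0^1\sigma f=\|h\|_p^p>0$. Hence $\widehat\sigma\ge0$ on $\mathbb R$.

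With $\theta_j=\arg t_j$, define

$$m(t)=\prod_j\frac{(t-t_j)(t-\bar t_j)}{(t-r_j)^2}=\prod_j\left[\cos^2\frac{\theta_j}2+\sin^2\frac{\theta_j}2\Big(\frac{t+r_j}{t-r_j}\Big)^2\right].$$

Each factor is at least one on $(0,\infty)$ and has modulus at most one on the imaginary axis.

If the transform of a function $u$ on $[0,1]$ vanishes at $r$, its quotient by $t-r$ is the transform of $\int_0^xe^{r(x-x')}u(x')\,dx'$, which vanishes for $x\ge1$. Therefore $m\widehat\sigma$ is the transform of a function $\sigma_1$ supported in $[0,1]$. This transform vanishes at every $t_j$, so

$$\|f-s\|_p\,\|\sigma_1\|_{p'}\ge\Big|\int_0^1\sigma_1f\Big|=\int m\widehat\sigma\,d\mu\ge\|h\|_p^p=\|h\|_p\|\sigma\|_{p'},$$

where $p'$ is the conjugate exponent.

For $p=2$, Plancherel's theorem gives $\|\sigma_1\|_2\le\|\sigma\|_2$. For general $p$, each factor of $m$ has variation at most $4\pi$ on the imaginary axis. Hardy's and Young's inequalities then give $\|\sigma_1\|_{p'}\le(1+2\pi n)\|\sigma\|_{p'}$. Combining these bounds with (7) completes the proof. ∎

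## Appendix C. Proofs for Section 4: Spectral Water-Filling and the Exact Error Law

### C.1 Proof of Proposition 5 (Attainability)

We use the following facts for $-1<\nu<0$ (Watson, 1944).

* The zeros of $J_\nu$ are real, and $j_k-\pi k$ converges.
* We have $j_kJ_\nu'(j_k)^2\to2/\pi$ and $Y_\nu(j_k)J_\nu'(j_k)=-2/(\pi j_k)$.
* For $u>0$, the number $e^{i\pi\nu}H_\nu^{(1)}(iu)/J_\nu(iu)$ is purely imaginary.
* For large $z$ in the closed first quadrant,

$$\frac{H^{(1)}_\nu(z/2)}{J_\nu(z/2)}=\frac{2\Xi\,(1+O(1/|z|))}{1+\Xi+O(1/|z|)},\qquad \Xi=e^{i(z-\pi\nu-\pi/2)}.\tag{8}$$

The function $g$ is uniformly Lipschitz and satisfies $Q/2\le g\le2\Omega$. Away from $0,\pm L,\pm\ell_1$ we have $g''=O(Q^{-2})$. Put $y(r)=\Omega e^r/2$. Substituting the definition of $g$ gives, for $r\ge0$,

$$\mathcal A(r):=A\,y^{-\beta}g^{\gamma-1/2}e^{-\pi g/2}=(1+o(1))\,\varepsilon_n\,e^{-\frac\pi2(L-r)_+-\beta(r-\ell_1)_+}.\tag{9}$$

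By Lemma 1, $\Theta$ increases on $\mathbb R$. It maps both $\Sigma$ and $\Sigma'=\{\operatorname{Re}\xi>\log\Omega-1,\ 0<\operatorname{Im}\xi<2\}$ into the open first quadrant. Hence

$$F=H_\nu^{(1)}(\Theta/2)/J_\nu(\Theta/2)$$

is analytic on both sets.

**Step 1: Contour representation.** Fix $0<x\le1$. For $t>0$, the function $t^\nu F$ has real part $t^\nu$. It has simple poles at the $t_k$, with residues $-i\Gamma(\alpha)w_k/\pi$. For $t<0$ it is purely imaginary, and near $0$ it is $O(|t|^\nu)$. Integrating along the real axis, with indentations above the poles, gives

$$\Delta_\infty(x):=f(x)-\sum_{k\ge1}w_ke^{-t_kx}=\frac1{\Gamma(\alpha)}\operatorname{Re}\int e^{-xt}t^\nu F\,dt.\tag{10}$$

In the $\xi$-plane this path runs from $i\pi/2$ to $+\infty$. We may deform it within $\overline\Sigma\cup\Sigma'$, subject to the following behavior at its ends.

Near the starting point write $\xi=i\pi/2+z$, with $|z|\le1/\Omega$ and $\operatorname{Im}z\le0$. Then $t=i\Omega(\sinh z+1/\sinh z)$ and $\tanh\xi=\coth z$. Since $x\le1$, formula (8) gives

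$$|e^{-xt}F|\le C\exp\big(-\tfrac\pi2g(0)-\operatorname{Im}(1/z)\big).\tag{11}$$

The path may therefore start along $\arg z=-\pi/4$.

At the other end, choose real points $\xi\to\infty$ at which $e^{i(\Theta-\pi\nu-\pi/2)}=1$. Since $\Theta'$ tends to a positive constant, (8) shows that $F$ is bounded on the vertical segments above these points. The path may therefore end in any direction $0<\arg t<\pi/2$.

**Step 2: Term count and truncation.** We have

$$\int_0^{\ell_1}\lambda_0=2\pi n+O(Q^2),\qquad \int_0^{\ell_1}\log\frac{\lambda_0}\Omega=-\ell+O(Q\log\Omega).\tag{12}$$

By Lemma 1,

$$\Theta(\ell+L)=\Omega+2\pi n-\kappa\ell-\ell/Q+O(Q^2)=2\pi n-\ell/Q+O(Q^2).$$

The number of retained terms is $\Theta(\ell+L)/2\pi+O(1)$. This is at most $n$ for large $n$, because $\ell/Q\asymp Q^3$.

Put $R=t(\ell+L)$, so that $R^{-\beta}\le e^{-\pi\Omega/2-\beta L}$. The discarded $\xi_k$ have spacing comparable to $1/Q$, and their weights satisfy $w_k\le Ct_k^\alpha/Q$. Their total $L^p$ norm is at most $\sum_{t_k>R}w_kt_k^{-\gamma}\le CR^{-\beta}=o(\varepsilon_n)$.

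Since $\xi_1\ge c/\Omega$, each retained weight is at most $C\Omega R^\alpha$. Hence $\|f-s\|_{L^p(0,1/R)}\le C\Omega^3R^{-\beta}=o(\varepsilon_n)$. It remains to estimate $\Delta_\infty$ on $[1/R,1]$.

**Step 3: The range $\Omega^{-2}\le x\le1$.** Follow $\arg z=-\pi/4$ until $|z|=1/\Omega$, and follow the circular arc to $z=1/\Omega$. Continue along $\operatorname{Im}\xi=\pi/2$, where $t$ is imaginary, until $\operatorname{Re}\xi=5\log\Omega$. Then descend by $1/\Omega$.

On this part of the path, $g(\operatorname{Re}\xi)=\Omega+L-O(\log\Omega)$. By (8), (11) and Lemma 1, the integral of the modulus of the integrand is at most $\Omega^C\tau$. This bound holds for every $0<x\le1$.

Continue horizontally to infinity. There $F$ is bounded, $|t|\ge c\Omega^6$ and $x\operatorname{Re}t\ge c|t|/\Omega^3$, so the contribution is $O(e^{-c\Omega^3})$. Thus $\Delta_\infty(x)=o(\varepsilon_n)$ in this range.

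**Step 4: The range $1/R\le x\le\Omega^{-2}$.** Write $x=\lambda/y$, with $\lambda=g(r)$ and $y=y(r)$. Then $-d\log x/dr=1+o(1)$ and $2\log\Omega\le r\le\ell+2L$.

Follow the path of Step 3 until $\operatorname{Re}\xi=\log\Omega$. Next increase $\arg t$ by $a$ along a circular arc. On this arc $x|t|\le1$, so the contribution up to this point is again $o(\varepsilon_n)$. Finally follow $t=iye^w$ for $w\in\mathcal K$. This last integral has the form in Lemma 2, with

$$\Psi(w)=t^\alpha Fe^{-i\lambda w},\qquad \Theta=\Omega+1+\Theta_g(r+w+i\pi/2)+O(1/\Omega).$$

By (8) and Lemma 1, $|\Psi|\le C|\Psi(0)|$ on $|w|\le\eta/4$. On the tails, with $\rho=\operatorname{Re}w$, formula (9) gives

$$|\Psi(w)|\le C\Omega\,\varepsilon_n\,(ye^\rho)^\gamma e^{C\eta|\rho|}.$$

Hence $M'\le C\Omega^2\varepsilon_nx^{-\gamma}$. Lemma 2 now yields

$$x^\gamma\Delta_\infty(x)=\mathcal A(r)\,e^{d(r)}\cos\theta(r)+o(\varepsilon_n),$$

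where

$$d(r)=\tfrac\pi2g(r)-\operatorname{Im}\Theta_g(r+i\pi/2),\qquad \theta(r)=\operatorname{Re}\Theta_g(r+i\pi/2)-g(r)+\text{const}.$$

By Lemma 1, $d$ is bounded, and $d=o(1)$ outside a set of length $O(L)$. Also $\theta'=g+O(1)$ almost everywhere, and $g\ge Q/2$. The mean of $|\cos\theta|^p$ over each unit interval is therefore $m_p+o(1)$. Using (9), we obtain

$$\int_{1/R}^{\Omega^{-2}}|\Delta_\infty|^p\,dx=\int_{1/R}^{\Omega^{-2}}|x^\gamma\Delta_\infty|^p\,\frac{dx}x\le(1+o(1))\,m_p\,\ell\,\varepsilon_n^p.\qquad∎$$

### C.2 Proof of Lemma 6 (Mode Budget)

We may assume that $s$ has exactly $n\ge1$ distinct rates. Put

$$Z(t)=\frac{t^{1-\alpha}}{\Gamma(1-\alpha)}\sum_j\frac{w_j}{t_j-t},\qquad z_0=e^{i\pi(1-\alpha)},\qquad S=\frac{Z-z_0}{Z-\bar z_0}.$$

In the upper half-plane, $G=\Gamma(1-\alpha)t^{\alpha-1}(z_0-Z)$. The reflection formula gives $D=|Z-z_0|/|z_0-\bar z_0|$.

If $\arg t=b\in(0,\pi)$, every term of $Z$ has argument in $((1-\alpha)b,\pi-\alpha b)$. Thus $\operatorname{Im}Z>0$, the function $S$ is analytic, and

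$$1/|S|\ge\max\{1,\,1/D-1\}.$$

As $t\to0$ or $t\to\infty$, $Z$ tends to zero like a power of $|t|$. On the positive axis $Z$ is real and jumps from $+\infty$ to $-\infty$ exactly $n$ times. So $S$ is analytic and unimodular there, and it winds $n$ times counterclockwise.

Let $N(b)$ be the winding number of $S$ along the ray of argument $b$. By the argument principle, $N(b)\le n$ whenever that ray contains no zero of $S$. The integral below is continuous in $b$, and off the exceptional rays the Cauchy–Riemann equations give

$$\frac d{db}\int_0^\infty\log\frac1{|S(ye^{ib})|}\frac{dy}y=2\pi N(b).$$

Integrating from $0$ to $\varphi$ proves the lemma. ∎

### C.3 Proof of Proposition 7 (Converse)

Let $s$ be a positive sum with at most $n$ terms. Put $\Delta=f-s$ and $E=\|\Delta\|_p$. We may assume $E\le2(m_p\ell)^\gamma\varepsilon_n$. Write $X\lesssim Y$ for $X\le e^{CL}Y$, and set

$$\varepsilon_*=e^{-\pi\Omega/2},\qquad \varphi=\frac\pi2-\eta,\qquad r_1=3\log\Omega,\qquad I=[r_1,\ell_1].$$

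By Fubini's theorem,

$$G(t)=\int e^{xt}\Delta(x)\,dx\tag{13}$$

along the paths used below. They run from $0$ to infinity inside a closed subsector of $\operatorname{Re}x>0$, and they end in a direction where $\operatorname{Re}(xt)<0$.

**Step 1: Analytic continuation of the error.** Since $s$ is positive and decreasing,

$$x^\gamma s(x)\le\|s\|_{L^p(0,x)}\le Cx^\beta+E\quad(0<x\le1),\qquad |s(x)|\le s(\operatorname{Re}x)\quad(\operatorname{Re}x>0).\tag{14}$$

Put $\delta=e^{-\Omega^2}$. By (14) and Hölder's inequality, on an initial piece of path with $|dx|\le C\,d\operatorname{Re}x$,

$$\int_{|x|\le\delta}|\Delta|\,|dx|\lesssim\varepsilon_*\delta^{1-\gamma}.\tag{15}$$

Let $\omega(r)=(\Omega-\kappa|r|)_++L$ and $\vartheta=\Theta_\omega$. On the strip $0\le\operatorname{Im}\zeta\le b_0:=\pi/2-1/\Omega$, define

$$q(\zeta)=\Delta(\operatorname{sech}\zeta)\,\frac{\tanh(\zeta/2)}{(1+\cosh\zeta)^\gamma},\qquad \Phi=q\,e^{i\vartheta}.$$

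On the real axis $q$ is real and odd, and the substitution $x=\operatorname{sech}\zeta$ gives $\int_0^\infty|q|^p\le E^p$.

For $\zeta=r+ib$ we have $\operatorname{Re}\operatorname{sech}\zeta\ge\cos b/\cosh r$ and $|1+\cosh\zeta|=\cosh r+\cos b$. By (14), $|q|\le C\Omega(e^{-\beta|r|}+E)$ throughout the strip. By Lemma 1, $\Phi$ is bounded, and $|\Phi|\le\tau$ on the upper boundary.

Let $P_b$ be the Poisson kernel of the lower boundary, seen from height $b$. Since $|e^{i\vartheta}|\le1$ in the strip, every integer $k\ge1$ satisfies

$$(qe^{ik\vartheta})(r+ib)=\big(P_b*(qe^{ik\vartheta})\big)(r)+O(\tau).\tag{16}$$

Take $k=1$ and use $P_b\le C/b$. Together with conjugation symmetry, this shows that for $x=\operatorname{sech}(r+ib)$ with $\eta/2\le|b|\le b_0$,

$$|\Delta(x)|\lesssim\varepsilon_*\,(1+1/|x|)^\gamma\,e^{|b|\omega(r)}.\tag{17}$$

Let $M(r)$ be the supremum of $|\Phi|$ on the disc of radius $\eta/2$ about $r+i\eta$. Harnack's inequality and (16) give $M\le CP_\eta*|q|+C\tau$. Consequently,

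$$M\lesssim\varepsilon_*,\qquad \|M\|_{L^p(I)}\le CE+o(\varepsilon_n).\tag{18}$$

**Step 2: The sharp local constant.** We claim that

$$2m_p^\gamma\,\|\Phi(\cdot+i\eta)\|_{L^p(I)}\le(1+o(1))E+o(\varepsilon_n).\tag{19}$$

The argument localizes the classical duality proof that a cosine has least $L^p$ norm among trigonometric polynomials with a given leading term.

The function $\psi(\theta)=|\cos\theta|^{p-1}\operatorname{sgn}\cos\theta$ has mean zero, first cosine coefficient $2m_p$, and normalized $L^{p'}$ norm $m_p^{1-\gamma}$. Its Fejér mean $\psi_N$ has first coefficient $2m_p(1-1/N)$ and no larger norm.

Fix $N$ and $r\in I$, and let $\theta_0=\arg\Phi(r+i\eta)$. We have $|e^{i\vartheta(r+i\eta)}|\le Ce^{-\eta Q}=o(1)$. Applying (16) to each harmonic gives

$$\big(P_\eta*[q\,\psi_N(\vartheta-\theta_0)]\big)(r)=\big(2m_p(1-1/N)+o(1)\big)|\Phi(r+i\eta)|+O(N\tau).$$

The Poisson formula also gives $(P_\eta*e^{ik\vartheta})(r)=o(1)$ for $k\ge1$, and $P_\eta$ has mass $1-O(\eta)$. Thus $\vartheta$ is asymptotically uniform modulo $2\pi$ under this kernel, uniformly for $r\in I$. By Hölder's inequality, the left side of the last display is at most

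$$\big(m_p^{1-\gamma}+o(1)\big)\,\big(P_\eta*|q|^p\big)(r)^{\gamma}.$$

Take $L^p(I)$ norms. The negative half-line contributes $o(E^p)$ to $\int_IP_\eta*|q|^p$, because $\int_{r_1}^\infty P_\eta=o(1)$. Letting $N\to\infty$ sufficiently slowly proves (19).

**Step 3: The resolvent error at large rates.** For $r\in I$, put

$$\lambda=\omega(r)=\lambda_0(r)+L,\qquad y=\lambda e^r/2,\qquad x_0=2e^{-r-i\eta}.$$

Apply (13) at $t=ye^{-i\varphi}$ along $x=x_0e^w$, $w\in\mathcal K$. Since $xt=-i\lambda e^w$, this is the integral in Lemma 2 with $\Psi(w)=x\Delta(x)e^{-i\lambda w}$.

For small $|x|$ we have $x=\operatorname{sech}\zeta$ with $\zeta=r+i\eta-w+O(|x|^2)$. On $|w|\le\eta/4$, Lemma 1 therefore gives

$$|\Psi(w)|=(1+o(1))\,|x_0|^{1-\gamma}e^{\eta\lambda}|\Phi(\zeta)|.$$

At $w=0$, Cauchy's estimate gives $\Phi(\zeta)=\Phi(r+i\eta)+o(M(r))$.

On the tails, put $\rho=\operatorname{Re}w$ and distinguish three ranges.

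* For $\delta\le|x|\le1/\Omega$, estimate (17) gives $|\Psi|\lesssim\varepsilon_*|x_0|^{1-\gamma}e^{\eta\lambda}e^{C\rho_+}$. Here we use that $\omega$ is nonincreasing and Lipschitz on $[0,\infty)$. This range of $\rho$ has length at most $\Omega^2$.
* For $|x|<\delta$, we use (15) and $|e^{-i\lambda w}|\le e^{\eta\lambda}$.
* For $|x|>1/\Omega$, we have $|\Delta|\le C\Omega$ and $e^\rho\ge\Omega^2/2$. The weight $\exp(-e^\rho)$ makes the contribution $O(e^{-c\Omega^2})$.

Hence $M'\lesssim\varepsilon_*|x_0|^{1-\gamma}e^{\eta\lambda}$. Lemma 2 and conjugation symmetry give

$$|G(ye^{i\varphi})|\le\sqrt{2\pi/\lambda}\;|x_0|^{1-\gamma}e^{\eta\lambda}\,U(r),\qquad U(r)=|\Phi(r+i\eta)|+o(1)M(r)+\tau,$$

where the factor $o(1)$ is positive and independent of $r$.

Put $W=2U/(A2^\beta\varepsilon_*)$. By (18), $|\log W|\le CL$. Since $\beta r=\frac\pi2(\Omega-\lambda_0)$ and $\eta L=o(1)$, we obtain

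$$D(ye^{i\varphi})\le(1+o(1))\,W(r)\,\lambda_0^{1/2-\alpha}e^{-\varphi\lambda_0}=o(1).\tag{20}$$

**Step 4: The resolvent error near the horizon.** Let $\xi(t)$ be the inverse of (2), and put $\Theta_0(t)=\Omega(\xi(t)+\tanh\xi(t))$. Let $y_1=\omega(r_1)e^{r_1}/2$. We claim that

$$|G(t)|\lesssim e^{-\operatorname{Im}\Theta_0(t)}\qquad(t=ye^{i\varphi},\ 1\le y\le y_1).\tag{21}$$

In (13), use the path $x(u)=i/\sinh\chi(u)$, where $\chi(u)=\xi(ut)$ and $u$ decreases from $\infty$ to $0$. The logarithmic derivative of (2) is $2\coth\xi-\tanh\xi$, which has negative imaginary part in $\Sigma$. Hence $\operatorname{Im}\chi(u)$ increases with $u$, from $0$ to $\varphi$.

Define $h(u)=\operatorname{Re}\big(x(u)t+i\Omega\chi(u)\big)$. Direct differentiation gives

$$h'(u)=-\Omega\,(1-1/u)\operatorname{Im}\chi'(u).$$

Thus $h\le h(1)=-\operatorname{Im}\Theta_0(t)$. In particular, $e^{h(1)}\ge e^{h(\infty)}=e^{-\varphi\Omega}\ge\varepsilon_*$.

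We have $x=\operatorname{sech}(\chi-i\pi/2)$. Where $\operatorname{Im}\chi\ge1/\Omega$, estimate (17) therefore gives

$$|e^{xt}\Delta(x)|\lesssim(1+1/|x|)^\gamma e^{h(u)}.$$

Where $\operatorname{Im}\chi<1/\Omega$, we have $|\chi|=O(1/\Omega)$ and $\arg\chi=\pi/4+o(1)$. There $\operatorname{Re}x\ge1$, so $|\Delta|\le C$ and the same bound holds. In that region also $\operatorname{Re}(xt)\le-c|x|$.

The path lies on the quartic curve $\operatorname{Im}\big(e^{-2i\eta}x^2(1-x^2)\big)=0$. By Crofton's formula, its length in any disc is at most a constant times the radius. The part with $\delta\le|x|\le\Omega^2$ thus contributes $\lesssim e^{h(1)}$. The initial part is covered by (15), and the part with $|x|>\Omega^2$ contributes $O(e^{-c\Omega^2})$. This proves (21).

For $|t|\le1$ we have $|\Theta_0(t)|\le C\sqrt{\Omega|t|}$. Cauchy's theorem for $\Theta_0(t)/t$ on the sector of radius $y_1$ and angle $\varphi$ then gives

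$$\int_1^{y_1}\operatorname{Im}\Theta_0(ye^{i\varphi})\frac{dy}y=\int_0^\varphi\operatorname{Re}\Theta_0(y_1e^{ib})\,db+O(\sqrt\Omega)=\varphi\,\Omega\,(r_1+1)+o(\Omega).\tag{22}$$

**Step 5: Applying the budget.** We have $\max\{1,1/D-1\}\ge1/(2D)$. By (21) and (22), the range $1\le y\le y_1$ contributes at least $\varphi\Omega(r_1+1)-o(\Omega)$ to the integral in Lemma 6.

On $I$ we have $dy/y=(1-\kappa/\lambda)\,dr$. Moreover,

$$\int_I\frac{\kappa\lambda_0}\lambda\,dr=\Omega+o(\Omega),\qquad \int_I\frac L\lambda\,dr=o(\Omega).$$

By (20), this range contributes at least

$$\varphi\int_I\lambda_0-\varphi\Omega+\big(\alpha-\tfrac12\big)\int_I\log\lambda_0-\int_I\log W-o(\Omega).$$

By (12), $\Omega r_1+\int_I\lambda_0=2\pi n+o(\Omega)$, and the mean of $\log\lambda_0$ over $I$ is $\log(\Omega/e)+o(1)$. Add the two contributions and apply Lemma 6. The terms $2\pi n\varphi$ cancel, leaving

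$$\frac1{|I|}\int_I\log W\ge\big(\alpha-\tfrac12\big)\log\frac\Omega e-o(1).$$

Equivalently, the geometric mean of $2U$ over $I$ is at least $(1-o(1))\varepsilon_n$. By (18), (19) and Jensen's inequality,

$$(1+o(1))E+o(\varepsilon_n)\ge m_p^\gamma\,\|2U\|_{L^p(I)}\ge(1-o(1))\,(m_p|I|)^\gamma\,\varepsilon_n .$$

Since $|I|\sim\ell$, this proves Proposition 7 and completes the proof of Theorem 4. ∎
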